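# Expected free energy as the capacity for mean system integrated information in noisy binary networks

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Noisy permutation networks show that expected free energy (EFE) does not determine the system integrated information of integrated information theory (IIT). We show that it does determine, asymptotically, how much state-averaged integration is possible when wiring and spatiotemporal grain are unrestricted. We consider binary micro and macro units, without apportionment of background units. For any network and any preferences, a system of $m$ macro units whose mean integrated information is at least half an ibit requires an EFE of at least $m-3\log_2^2(2m)$ bits in some micro state. For $n$ micro units whose reliability is at most a fixed $\eta\in(1/2,1)$, the largest such $m$ is $G-\Theta(\sqrt{n\log n})$, where $G=n[1-h(\eta)]$ is the uniform-preference EFE of a noisy permutation network. The greatest mean integrated information is $G-\Theta(\sqrt{n\log n})$ in IIT 4.0 and $\log_2G-\log_2\log_2G+o(1)$ under the 2026 revision. The lower bounds follow from a realization theorem: every network of this size, with unit probabilities polynomially bounded away from zero and one, is exactly the macro description of a noisy substrate. With high probability, its macro units can be chosen to satisfy IIT's irreducibility requirement in the current state. The construction uses gates of unrestricted fan-in and macro updates of $O(\log n)$ steps, which is the shortest possible order. In this sense an intrinsic unit costs one bit of expected free energy.

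KEYWORDS: Integrated information theory; Active inference; Expected free energy; Intrinsic units; Channel capacity

## I. INTRODUCTION

IIT evaluates a physical system by the irreducibility of its cause–effect power [1–3]. Active inference evaluates predicted futures by their expected free energy [4]. Several studies have looked for a quantitative relation between the two frameworks [5–7].

Tanabe [8] ruled out the simplest relation. All noisy permutation networks of $n$ units with reliability $\eta$ have the same EFE under uniform preferences, yet only the single cycles have positive system integrated information $\varphi_s$. That work also exposes a difficulty of scale. The $\varphi_s$ of a cycle stays below one ibit, and at fixed $\eta$ it decays exponentially with $n$. Mayner et al. [3] likewise ask how the 2026 revision affects the ability of large systems to be maxima of $\varphi_s$.

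IIT, however, does not stop at the micro units. It selects the grain at which $\varphi_s$ is greatest, among macro units that are themselves irreducible [9]. Small examples show that a macro grain can win [3,10,11], and Hoel [12] related this effect to Shannon's channel capacity [13]. We therefore ask how much integration a given EFE can support, over all wirings and all grains.

We obtain three results. First, the largest EFE over micro states bounds state-averaged integration at every grain, whatever the preferences (Theorem 1). At fixed reliability the bound can be sharpened (Theorem 2). Second, if gates may have arbitrary fan-in, one bit of EFE per macro unit is asymptotically enough to realize a prescribed noisy causal model exactly (Theorem 3). Third, the two sides match, including the order of the second term (Theorem 4). In particular, revised $\varphi_s$ can grow without bound at any fixed reliability between one half and one. Multicycle permutation networks, which have zero integration as wholes, play a central part in the construction: their cycles become the macro units.

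## II. THEORETICAL BACKGROUND

### A. Substrates and expected free energy

Logarithms are base 2 unless written $\ln$, and $h$ is the binary entropy. A substrate consists of $n$ binary units that update independently given the current state $x$. Unit $i$ is next on with probability $p_i(x)$, which we call its table. We write $K(x,y)$ for the resulting transition probability matrix (TPM).

As in Ref. [8], the fully observed state-risk EFE at $x$, for preferences $C$, is $D_{\rm KL}[K(x,\cdot)\Vert C]$. Put

$$G_C=\max_x D_{\rm KL}[K(x,\cdot)\Vert C]. \tag{1}$$

Adding the nonnegative ambiguity term preserves every upper bound in terms of $G_C$.

Fix $\eta\in(1/2,1)$ and let $\varepsilon=1-\eta$. A substrate is *$\eta$-limited* if $\varepsilon\le p_i(x)\le\eta$ for all $i$ and $x$. Under uniform preferences, its EFE is at most

$$G_n=nR,\qquad R=1-h(\eta). \tag{2}$$

Noisy permutation networks attain this value in every state.

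### B. System integrated information

We use the definitions of Refs. [1,3], which are also summarized in Ref. [14]. A system of $m$ binary units has an effect TPM $T_e$ and a cause TPM $T_c$, each a product over units. Define

$$q_{e/c}(s)=2^{-m}\sum_rT_{e/c}(r,s),\qquad \alpha(r|s)=\frac{T_c(r,s)}{2^mq_c(s)}. \tag{3}$$

In state $s$, the specified effect $s'$ maximizes $T_e(s,s')\log[T_e(s,s')/q_e(s')]$. The specified cause $r(s)$ maximizes $\alpha(r|s)\log[2^m\alpha(r|s)]$. With $p=T_e(s,s')$ and $\alpha=\alpha(r(s)|s)$, the revised intrinsic information is

$$ii(s)=\min\{-\log p,\ p\log[p/q_e(s')],\ -\log\alpha,\ \alpha\log(2^m\alpha)\}. \tag{4}$$

A directed partition $\theta$ has at least two parts, each labeled $\leftarrow$, $\rightarrow$, or $\leftrightarrow$. A connection between different parts survives only if it runs from a $\leftarrow$ part to a $\rightarrow$ part. Each table is averaged uniformly over its severed inputs, giving $T^\theta_{e/c}$. The loss is

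$$\varphi(s,\theta)=\min\left\{p\left[\log\frac{p}{T_e^\theta(s,s')}\right]_+,\ \alpha\left[\log\frac{T_c(r(s),s)}{T_c^\theta(r(s),s)}\right]_+\right\}. \tag{5}$$

The minimum-information partition (MIP) minimizes the loss divided by the number of possible connections severed. Ties go to the larger loss. We write $\varphi_0(s)$ for the loss at the MIP, which is the system integrated information of IIT 4.0. The revised quantity is

$$\varphi_s(s)=\min\{\varphi_0(s),\ ii(s)\}. \tag{6}$$

For a single unit, $\varphi_s=ii$.

When the system is a subset of the micro units, the remaining units form its background. In $T_e$ they are fixed at their current state. In $T_c$ each table is averaged over their previous state, with posterior weights that do not depend on the candidate cause.

### C. Macro units

We follow Marshall et al. [9]. A macro system consists of disjoint sets $U_1,\ldots,U_m$ of micro units, a window length $\tau$, and nonconstant maps $g_J$ from $\tau$-step histories of $U_J$ to $\{0,1\}$. Systems of micro units are the case $|U_J|=\tau=1$.

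To compute the macro TPM at $s$, draw a history uniformly among those mapped to $s$ and keep its last state. Complete this state with the background, treated as above, and run $\tau$ updates with the inputs of the background units replaced by noise. The table $P_J(s)$ is the probability that $g_J$ equals one on the new window. The TPM is the product of these tables. If there is no background, then $T_c=T_e$.

IIT requires the constituents of a macro unit to be maximally irreducible within. Their $\varphi_s$ must be positive and must exceed that of the competing systems that can be formed inside them [3,9]. We use a stronger condition. A set of micro units is *admissible* in a given micro state if it has $\varphi_s>0$ while all its nonempty proper subsets have $\varphi_s=0$. No proper subset can then compete with it or form an intermediate unit.

### D. Scope of the comparison

We measure a system by its mean integrated information,

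$$\bar\varphi_0=\sum_sq_c(s)\varphi_0(s),\qquad \bar\varphi_s=\sum_sq_c(s)\varphi_s(s), \tag{7}$$

with the two TPMs held fixed. The weights are IIT's own unconstrained probabilities of the current state. Clearly $\bar\varphi_s\le\bar\varphi_0$. The systems that attain our bounds have the same value in every state.

The theorems concern systems with $m\ge2$. The upper bounds do not assume admissibility. Reference [9] also permits background units to be apportioned to particular macro units, an option that we do not consider. Implied constants may depend on $\eta$ and on the accuracy exponent $b$ introduced in Sec. V.

## III. EXPECTED FREE ENERGY BOUNDS INTEGRATION AT EVERY GRAIN

### A. Bounds in terms of the number of units

For $u>0$, let $f(u)$ be the positive solution of

$$f\,(2^f+1)=u. \tag{8}$$

This function is increasing, and $f(u)=\log u-\log\log u+o(1)$ as $u\to\infty$.

Put $\xi=-\log\alpha$. The cause terms of Eq. (4) are $\xi$ and $2^{-\xi}(m-\xi)$, the two branches studied in Example 2 of Ref. [3]. On $[0,m]$ the first increases and the second decreases, and they cross at $f(m)$. Hence, in every state,

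$$\varphi_s(s)\le f(m). \tag{9}$$

The complete partition, into singletons labeled $\leftrightarrow$, severs the greatest number of connections. Its loss is therefore at least $\varphi_0(s)$. Let $\hat P_J(s_J|r_J)$ be the cause-side transition probability of unit $J$, averaged over all other units, and let $w(s)=T_c(r(s),s)$. We set $w(s)=0$ if $q_c(s)=0$. Since $q_c(s)\alpha=2^{-m}w(s)$,

$$\bar\varphi_0\le2^{-m}\sum_sw(s)\left[\log\frac{w(s)}{\prod_J\hat P_J(s_J|r_J(s))}\right]_+. \tag{10}$$

We bound the bracket in two ways. It is at most $-\sum_J\log\hat P_J$, which is nonnegative. Extending the sum from the pairs $(r(s),s)$ to all pairs $(r,s)$, with weights $2^{-m}T_c(r,s)$, gives a sum of $m$ conditional entropies of binary variables. The bracket is also at most $m^2$, because averaging reduces each factor of $w(s)$ by at most $2^{m-1}$. Thus

$$\bar\varphi_0\le m,\qquad \bar\varphi_0\le m^2\,2^{-m}\sum_sw(s). \tag{11}$$

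### B. An integrated system defines a code

Suppose that $\bar\varphi_0\ge1/2$, and let $A=\{s:w(s)\ge1/(4m^2)\}$. By Eq. (11) the average of $w$ is at least $1/(2m^2)$. Since $w\le1$,

$$|A|\ge2^m/(4m^2). \tag{12}$$

For $s\in A$, let $e_J(s)$ be the probability under $T_c(r(s),\cdot)$ that unit $J$ differs from $s_J$. Then $\prod_J[1-e_J(s)]\ge1/(4m^2)$, so

$$\sum_Je_J(s)\le\lambda:=2\ln(2m). \tag{13}$$

The macro state influences the new window only through the first micro update. The cause-side tables therefore have the form

$$P_J(r)=\mathbb E\,\psi_J(Y),\qquad X\sim\rho_r,\quad Y\sim K(X,\cdot). \tag{14}$$

Here $\rho_r$ is the starting distribution of Sec. II C, and the functions $\psi_J$ take values in $[0,1]$ and do not depend on $r$.

Draw $S$ uniformly from $A$, then $X\sim\rho_{r(S)}$ and $Y\sim K(X,\cdot)$. Given $Y$, draw independent bits $\hat S_J$ with means $\psi_J(Y)$. The conditional law of $\hat S$ given $S$ need not be a row of $T_c$, but it has the same one-unit marginals. Consequently the Hamming distance satisfies

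$$\mathbb E\,|S\oplus\hat S|\le\lambda. \tag{15}$$

Thus one micro update transmits nearly $m$ bits with only logarithmically many errors.

### C. Preference-independent inequality

**Theorem 1.** *Consider any substrate, any preferences $C$, and any macro system with $m\ge2$ units and $\bar\varphi_0\ge1/2$. Then*

$$\max\{\bar\varphi_0,\ \bar\varphi_s(2^{\bar\varphi_s}+1)\}\ \le\ m\ \le\ G_C+3\log^2(2m). \tag{16}$$

*Proof.* The first inequality follows from Eqs. (9) and (11). For the second we use a Fano-type argument [15]. Apply Gibbs' inequality to $S\oplus\hat S$, with the reference distribution $m^{-|z|}(1+1/m)^{-m}$ on $z\in\{0,1\}^m$. By Eq. (15), this gives $H(S|\hat S)\le\lambda\log m+\log e$. Data processing gives

$$I(S;\hat S)\le I(X;Y)=\mathbb E\,D_{\rm KL}[K(X,\cdot)\Vert C]-D_{\rm KL}[P_Y\Vert C]\le G_C,$$

where we may assume that $G_C$ is finite. Together with Eq. (12), this yields

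$$m\le G_C+2\log(2m)+\lambda\log m+\log e\le G_C+3\log^2(2m).\qquad\square$$

## IV. SHARPER LIMITS AT FIXED RELIABILITY

### A. Collapse at the micro grain

For $m$ micro units of an $\eta$-limited substrate, $p\le\eta^m$ and $q_e(s')\ge2^{-m}p$. Equation (4) then gives

$$\varphi_s(s)\le m\eta^m. \tag{17}$$

The exponential decay found for cycles in Ref. [8] therefore holds for every wiring. At $\eta=0.75$, no system of micro units reaches $1.27$ ibits.

### B. Second-order term and minimum window

**Theorem 2.** *For fixed $\eta$ there is $c>0$ such that the following holds for all large $n$. Every macro system with $m\ge2$ units and $\bar\varphi_0\ge1/2$ on an $\eta$-limited substrate of $n$ units satisfies*

$$m\le G_n-c\sqrt{n\log n},\qquad \tau\ge\frac{m\log(m/\lambda)}{n\log(1/\varepsilon)}. \tag{18}$$

*Proof.* The first bound uses the standard counting converse for the binary symmetric channel (cf. Ref. [16]). Every table lies in $[\varepsilon,\eta]$, so we can write $Y=W\oplus Z$. Here $Z$ has independent Bernoulli($\varepsilon$) entries and is independent of $(S,W)$.

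Let $\ell=\sqrt{\varepsilon\eta\,n\ln n/5}$. The de Moivre–Laplace tail estimate [17] gives $\Pr(|Z|\ge\varepsilon n+\ell)=n^{-1/10+o(1)}$. By Eq. (15), Markov's inequality, and $m\le n$, the event

$$\mathcal E=\{|Z|\ge\varepsilon n+\ell,\ \ |S\oplus\hat S|\le n^{1/4}\}$$

has probability at least $n^{-1/8}$ for large $n$.

Each value of $Z$ occurring in $\mathcal E$ has probability at most $2^{-nh(\eta)}(\varepsilon/\eta)^\ell$. The same bound therefore holds for $\Pr(Y=y,\ |Z|\ge\varepsilon n+\ell\mid S=s)$. At most $(m+1)^{n^{1/4}}$ states $s$ lie within distance $n^{1/4}$ of a given $\hat S$. Summing over $s$ and $y$ gives

$$n^{-1/8}\le|A|^{-1}\,2^{G_n}(\varepsilon/\eta)^\ell\,(m+1)^{n^{1/4}}.$$

By Eq. (12), $m\le G_n-\ell\log(\eta/\varepsilon)+O(n^{1/4}\log n)$, which proves the first bound.

For the second, every history of $U_J$ has probability at least $\varepsilon^{\tau|U_J|}$, and $g_J$ is nonconstant. Hence $e_J(s)\ge\varepsilon^{\tau|U_J|}$. Equation (13) and convexity give $\lambda\ge m\varepsilon^{\tau n/m}$. $\square$

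Purely spatial grains are thus limited to $O(n/\log n)$ units. A number of units proportional to $n$ requires $\tau=\Omega(\log n)$.

## V. EXACT REALIZATION AT ONE BIT PER UNIT

### A. Realization theorem

**Theorem 3.** *Fix $\eta\in(1/2,1)$ and $b\ge2$. For every large $m$ there are $n$ and $\tau$, with*

$$m\le G_n\le m+O(\sqrt{m\log m}),\qquad\tau=O(\log m), \tag{19}$$

*that have the following property. Let $T$ be any product TPM on $m$ binary units whose tables lie in $[m^{-b},1-m^{-b}]$. There are an $\eta$-limited substrate of $n$ units, $m$ distinguished units called carriers, and a map $g:\{0,1\}^\tau\to\{0,1\}$ such that:*

*(i) The uniform-preference EFE lies in $[G_n-1,G_n]$ in every micro state.*

*(ii) For every partition of the substrate into $m$ blocks with one carrier each, applying $g$ to the carriers' histories gives a macro system whose TPM is exactly $T$.*

*(iii) From any micro state, with probability at least $1-m^{-b}$, the next state has such a partition into admissible blocks of at most $1+1/R$ units.*

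*(iv) Suppose that every row of $T$ has an entry of at least $m^{-b}$. Start the carriers in any state $s$ and all other units at zero. Then the macro states of the first $L$ windows are within total variation $Lm^{-b}$ of the Markov chain $T$ started at $s$.*

The substrate repeatedly decodes and rewrites a register, as in classical reliable memories [18]. IIT adds two demands. The macro TPM must be exact, because the MIP can jump under arbitrarily small perturbations. In addition, each block must be irreducible in a noisy state, although error correction makes units insensitive to their inputs. To meet the second demand, we let every unit decode without reading its own group, and we superimpose weak couplings inside the groups.

### B. Layout

Let $N=\lceil\sqrt{m\log m}\rceil$ and $k=\lfloor1/R\rfloor$. Index the carriers by $\mathbb Z_m$ and split them into intervals of lengths $N_a\in[N,2N]$. Group $a$ consists of $k_a\in\{k,k+1\}$ cyclically ordered layers of $N_a$ units. Its layer 0 is the $a$th interval of carriers.

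Let $\kappa$ be a large constant, to be fixed in Sec. V C. We have $kR\le1<(k+1)R$, and raising one $k_a$ increases $G_n$ by at most $2N$. We can therefore choose the $k_a$ so that

$$m+\kappa N\le G_n\le m+(\kappa+2)N. \tag{20}$$

Since $R<1$, at least two groups have $k_a\ge2$. Call them groups 1 and 2, and let the *control layers* $\Lambda_1,\Lambda_2$ be their layers numbered 1. One unit of $\Lambda_1$ is the *coin*, and the state of the rest of $\Lambda_1$ is the *seed*. Units that are neither carriers nor control units are *check units*.

In a group with $k_a\ge2$, each unit $i$ receives an edge with sign $B_{ii'}=\pm1$ from every unit $i'$ of the preceding layer. Given sign vectors $\sigma$ and $c$ on the group, call this edge *aligned* if $B_{ii'}\sigma_{i'}c_i=1$. We use the following lemma, which is proved in Appendix A.

**Lemma.** *For fixed $k_a\ge2$ and all large $N_a$, the signs can be chosen with two properties.*

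*(a) In the sign matrix entering any layer, any two columns agree in between $N_a/3$ and $2N_a/3$ places. The same holds for any column and the all-ones vector.*

*(b) Suppose that, on each layer, $c$ is at distance at least $Q$ from every column of the entering matrix and from its negative. Let $\sigma$ have independent entries that take each sign with probability at least $\varepsilon$. Then the group splits into $N_a$ cycles of aligned edges, each meeting every layer once, except with probability at most $2k_aN_a\Pr[\mathrm{Bin}(Q,\varepsilon)<10(k_a+2)]$.*

Choose $Q=O(\log m)$ so that these failure bounds sum to at most $m^{-b}$ over all groups.

### C. The code

The register is $v=(u,t,y)$. It holds $m$ data bits $u$, a phase $t$, and a copy $y$ of the seed. The last two fields occupy $O(N)$ bits.

Define the shift $(\mathrm{sh}\,u)_J=u_{J-2N}$, and let $I_a$ be the set of $J$ for which carrier $J-2N$ lies in group $a$. The sets $I_a$ are disjoint, and $I_a$ contains no carrier of group $a$.

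We use a linear encoding $E(v)\in\{0,1\}^n$. It equals $u$ on the carriers and zero on the control layers. On each check unit of group $a$, it is a linear form in $v$ over $\mathbb F_2$ that omits the data coordinates in $I_a$. It follows that the restriction of $E(\mathrm{sh}\,u,1,0)$ to a group does not involve the coordinates of $u$ belonging to that group.

Put $\Delta=\sqrt{2bn\ln m}$ and $D=(4k+6)N+2Qn/N$. Since $n\le(k+1)m$, both are $O(N)$, with constants independent of $\kappa$. Call $z\in\{0,1\}^n$ *good* if

$$|z|\le\varepsilon n+\Delta,\qquad |z\oplus E(v)|>\varepsilon n+\Delta+2D\quad\text{for all }v\ne0. \tag{21}$$

If $z$ is good, nearest-codeword decoding recovers $v$ from every word within distance $D$ of $E(v)\oplus z$.

Following Elias [19], choose the linear forms independently and uniformly. For $v\ne0$, the support of $v$ is contained in at most one $I_a$. Hence at least $n-m-O(N)$ check bits of $E(v)$ are independent and uniform.

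Fix $z$. The ball of radius $\varepsilon n+\Delta+2D$ contains at most $2^{nh(\eta)+O(N)}$ words. Requiring $z\oplus E(v)$ to equal one of them determines $u$ and leaves $2^{O(N)}$ choices of $v$. The second condition in Eq. (21) therefore fails with probability at most

$$2^{nh(\eta)-(n-m)+O(N)}=2^{m-G_n+O(N)}\le2^{-N}$$

when $\kappa$ is large. For independent Bernoulli($\varepsilon$) entries, the first condition fails with probability at most $m^{-4b}$, by Hoeffding's inequality. Averaging over the code, we can fix $E$ so that such a $z$ is good with probability $1-O(m^{-4b})$.

### D. Update rule

Let $\beta=(\eta+1/2)/2$ and $\omega=(\eta-1/2)/4$. The rule uses maps $F(u,y)\in\{0,1\}^m$ and $j(u,y)\in\{0,\ldots,m\}$, and parameters $\gamma(u,J)\in[\beta-\omega,\beta+\omega]$. These are chosen in Sec. V E, where we number the carriers $1,\ldots,m$.

Each group computes target values for its units from a copy of $x$ in which its own units are set to zero. It first inspects a control layer: $\Lambda_2$ for group 1, and $\Lambda_1$ for all other groups.

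If the fraction of ones in that layer is below $\beta$, the group reads $u$ from the carriers and sets $v^+=(\mathrm{sh}\,u,1,0)$. Otherwise it decodes $(u,t,y)$ and sets

$$v^+=\begin{cases}(\mathrm{sh}^{-1}u,\ 2,\ \text{seed}),&t=1,\\(u,\ 3,\ y),&t=2,\\(u',\ 4,\ 0),&t=3,\\(u,\ t+1,\ 0),&4\le t<\tau,\\(\mathrm{sh}\,u,\ 1,\ 0),&\text{otherwise}.\end{cases} \tag{22}$$

Here $u'$ is $F(u,y)$ with coordinate $j(u,y)$ overwritten by the state of the coin. Nothing is overwritten if $j=0$.

The targets are given by $E(v^+)$, except that all control units have target one. Write the targets as signs $c_i=\pm1$. In groups with $k_a\ge2$ we make one correction. If the targets on a layer are at distance less than $Q$ from a column of the entering matrix or from its negative, we flip positions $2Q(t^+-1)+1,\ldots,2Qt^+$ of that layer, where $t^+$ is the phase of $v^+$. These positions exist because $2Q\tau\le N$.

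After the correction, the distance from that signed column is between $Q$ and $3Q$. By part (a) of the Lemma, the distance from every other signed column is at least $N/3-3Q\ge Q$. Thus the hypothesis on $c$ in part (b) always holds. Part (a) also shows that the control layers are never corrected.

Finally, let $\delta=m^{-4b-2}$ and $\sigma_i=2x_i-1$, and define

$$p_i(x)=p_i^0(x)+\delta\sum_{i'}B_{ii'}\sigma_{i'}. \tag{23}$$

The sum runs over the preceding layer. If $k_a=1$, it is replaced by $\sigma_i$. For every unit except the coin, $p_i^0=\eta-2N\delta$ when the target is one and $p_i^0=\varepsilon+2N\delta$ when it is zero. For the coin, $p_i^0=\gamma(u,j(u,y))$ if group 1 decodes a register of phase 2 with $j(u,y)\ne0$, and $p_i^0=\beta$ otherwise.

This substrate is $\eta$-limited. Every unit takes its target value with probability greater than one half, and $p_i^0$ depends only on units outside the group of $i$. All tables except the coin's are within $4N\delta$ of $\varepsilon$ or $\eta$. The EFE is therefore at least $(n-1)R-o(1)$, which proves (i).

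### E. Macro transition probabilities

*Readout.* Let $g=1$ if the fraction of ones in the window is at least $\beta$, and $g=0$ if it is at most $1-\beta$. Otherwise let $g$ be the last bit of the window. All micro units are constituents and $g$ reads only carriers, so the macro TPM does not depend on the partition into blocks.

Take $\tau$ to be a sufficiently large constant multiple of $\log m$. By symmetry, $g$ is unbiased on uniform histories. Hoeffding's inequality then shows that a uniform history conditioned on $g=s_J$ ends in $s_J$, except with probability $m^{-4b-1}$. Under $\rho_s$ the noncarriers are uniform. Hence, with probability $1-O(m^{-4b})$, the carriers start at $s$ and both control layers are below the threshold.

*Sampling.* Let $P_J(s)$ be the tables of $T$, and put

$$\pi=m^{-2b},\qquad\tilde P_J(s)=\frac{P_J(s)-\pi\beta}{1-\pi}\in[0,1]. \tag{24}$$

We define a distribution $\nu_s$ on $\{0,1\}^m$ in one of two ways.

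- If $T(s,s^*)\ge m^{-b}$ for some $s^*$, take the product law with means $\tilde P_J(s)$, and replace every outcome farther than $m^{1/4}$ from $s^*$ by $s^*$. The expected distance from $s^*$ is at most $\mu=b\ln m+1$. The replaced mass is thus at most $\mu^d/d!$ with $d=\lceil m^{1/4}\rceil$, which is smaller than every power of $1/m$.
- Otherwise, take the law of $(1[V<\tilde P_J(s)])_J$, where $V$ is a single uniform variable on $[0,1]$.

In both cases the support has at most $(m+1)^{m^{1/4}}$ points. Pair $\nu_s$ with an independent index that takes each value $1,\ldots,m$ with probability $\pi$ and is zero otherwise.

A seed of independent Bernoulli($\eta$) bits has atoms of mass at most $\eta^{N-1}$. Arrange these atoms along $[0,1]$, and assign each to the outcome whose quantile interval contains its left endpoint. This defines $F(s,\cdot)$ and $j(s,\cdot)$. Their joint law differs from the desired one by at most $(m+1)^{m^{1/4}+1}\eta^{N-1}$ in total variation, again less than every power of $1/m$.

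*One window.* Setting $\delta=0$ changes each update by $O(m^{-4b})$ in total variation. With $\delta=0$, every unit except the coin equals its target plus independent Bernoulli($\varepsilon$) noise. We assign the coin an unused noise bit. With probability $1-O(\tau m^{-4b})$, all noise vectors in the window are good and both control layers are above the threshold at all its steps.

On this event the register follows Eq. (22), by induction on the phase. The first update encodes $(\mathrm{sh}\,s,1,0)$, because no group needs its own carriers to compute its part of this codeword. At later steps, the word read by a decoder can differ from $E(v)\oplus z$ only in its own group, in group 1, in $\Lambda_2$, and at corrected positions. Group 1 appears in this list because it cannot read the seed or the coin. These are at most $D$ positions, so every group decodes correctly.

From phase 5 onward, the target of carrier $J$ is $u'_J$, except for at most one correction. By Hoeffding's inequality and the choice of $\tau$, all readouts equal $u'$ with probability $1-O(m^{-4b})$. Collecting the errors, we find that the macro tables of the actual substrate satisfy

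$$P^\gamma_J(s)=P_J(s)+\pi[\gamma(s,J)-\beta]+\zeta_{s,J}(\gamma),\qquad|\zeta_{s,J}(\gamma)|=O(m^{-3b}), \tag{25}$$

uniformly in $s$, $J$, and $\gamma$.

*Exactness.* The functions $\zeta_{s,J}$ are polynomials in $\gamma$. For large $m$ they are bounded by $\pi\omega$. The continuous map $\gamma\mapsto\beta-\zeta(\gamma)/\pi$ therefore sends the cube $[\beta-\omega,\beta+\omega]^{m2^m}$ into itself. At a fixed point, which exists by Brouwer's theorem, $P_J^\gamma(s)=P_J(s)$ for all $s$ and $J$. This proves (ii).

*Free evolution.* At phase $\tau$, Eq. (22) starts a new window from $u'$, with a fresh seed and coin. Under the hypothesis of (iv), every $\nu_s$ is of the first kind. The overwriting and the passage from $P$ to $\tilde P$ together change the law of $u'$ by $O(m\pi)$. The total coupling error per window is $O(m^{1-2b})\le m^{-b}$, which proves (iv).

### F. Admissibility of the blocks

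Consider a group with $k_a\ge2$. Condition on the previous micro state and on the current state outside the group. This fixes the targets $c$ for the group's next update. The current signs $\sigma$ inside the group remain independent, and each takes both values with probability at least $\varepsilon$. By the Lemma and the choice of $Q$, all such groups split into aligned cycles with probability at least $1-m^{-b}$. Each cycle contains exactly one carrier.

Take one of these cycles as a system, with all other units as background. By Eq. (23), the table of its unit $i$ has the form

$$\text{constant}+\delta B_{ii'}\sigma_{i'} \tag{26}$$

on both the cause side and the effect side, where $i'$ is the predecessor of $i$ on the cycle. Every nonempty proper subset therefore contains a unit that receives no input from the subset. If the subset is a singleton, its intrinsic information is zero. Otherwise, cutting the inputs of that unit loses nothing. In either case $\varphi_s=0$.

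Now consider the whole cycle. Since the predecessors are distinct, $q_e$ is a product over units. For each unit, the target is the more probable value, and alignment makes its probability exceed the unconstrained probability by $\delta$. The target state thus maximizes both $T_e$ and $T_e/q_e$, so it is the specified effect, with positive specification. Every partition severs a cycle edge, and every severed edge lowers the probability of this state.

On the cause side, the likelihood of the current state is a product of nonconstant factors, one for each edge. The specified cause maximizes each factor. Its specification is positive, and severing any edge strictly lowers its likelihood.

Both differentiation terms are positive, because all transition probabilities are positive. Hence $\varphi_s>0$, and the cycle is admissible.

If $k_a=1$, each carrier forms a block by itself. Its self-coupling makes the two rows of each TPM different, so $ii>0$ in every state. This proves (iii) and completes the proof of Theorem 3. $\square$

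The zeros in this argument do not come from the differentiation terms. The same blocks therefore qualify in the unrevised theory.

## VI. CAPACITY THEOREM AND ASYMPTOTIC CONSEQUENCES

### A. An extremal macro network

Let $m$ be even. Let each unit compute the parity of the other $m-1$ units, with reliability $\eta'>1/2$. The noiseless map is an involution. Thus $q_e$ and $q_c$ are uniform, and $p=\alpha=(\eta')^m$ in every state.

Severing any input of a unit makes its output uniform. A partition that affects $d$ units therefore has loss $dp\log(2\eta')$, and it severs at most $d(m-1)$ connections. The complete partition attains the least normalized loss and, among the tied partitions, the greatest loss. Hence, in every state,

$$\varphi_0=m(\eta')^m\log(2\eta'),\qquad\varphi_s=\min\{\varphi_0,\ -m\log\eta'\}. \tag{27}$$

The choice $\eta'=1-m^{-2}$ gives $\varphi_0=m-O(1)$. The choice $\eta'=2^{-f(m)/m}$ gives $\varphi_s=f(m)$. For large $m$, both networks satisfy all the hypotheses of Theorem 3 with $b=2$, including that of (iv).

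### B. Main capacity theorem

Consider all macro systems with at least two units on $\eta$-limited substrates of at most $n$ units. Let $\varphi_0^*$ and $\varphi_s^*$ be the suprema of $\bar\varphi_0$ and $\bar\varphi_s$. Let $m^*$ be the largest number of units in such a system with $\bar\varphi_s\ge1/2$.

**Theorem 4.** *For every fixed $\eta\in(1/2,1)$, as $n\to\infty$,*

$$m^*=G_n-\Theta(\sqrt{n\log n}), \tag{28}$$

$$\varphi_0^*=G_n-\Theta(\sqrt{n\log n}), \tag{29}$$

$$\varphi_s^*=f(G_n)-\Theta\big(\sqrt{(\log n)/n}\big)=\log G_n-\log\log G_n+o(1). \tag{30}$$

*The lower bounds hold in every macro state, with $\tau=O(\log n)$. After any update, with probability $1-O(n^{-2})$, the blocks can be chosen to be admissible.*

*Proof.* Theorem 2 bounds the number of units whenever $\bar\varphi_0\ge1/2$. Equations (9) and (11) then give all three upper bounds.

For the lower bounds, let $m$ be the largest even integer below $G_n-c'\sqrt{n\log n}$, with $c'$ a large constant. By Eq. (19), Theorem 3 realizes the networks of Sec. VI A on at most $n$ micro units. Finally, $f'(u)=\Theta(1/u)$ as $u\to\infty$, which converts the gap in $m$ into the gap in Eq. (30). $\square$

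At $\eta=0.75$, the value used for illustration in Ref. [8], $R\approx0.189$. Asymptotically, about $5.3$ micro units per macro unit are then necessary and sufficient, and the blocks are cycles of five or six units.

### C. Exclusion

Consider a micro state in which the realized parity network with $\varphi_s=f(m)$ has admissible blocks. By Eq. (9), every system with fewer than $m$ binary units has smaller $\varphi_s$, at any grain. By Eq. (17), so does every system of micro units when $n$ is large. Exclusion can therefore replace the realized system only by another macro system with at least $m=G_n-O(\sqrt{n\log n})$ units. Fixed micro noise does not force a large substrate to break up into small complexes.

## VII. DISCUSSION

### A. Nonequivalence and capacity

Theorem 4 is compatible with the nonequivalence of Ref. [8]. Lowering $\eta'$ in Eq. (27) produces every value of $\varphi_s$ between zero and $f(m)$, while the EFE of the substrate stays within one bit of $G_n$. What the EFE fixes is the upper end of this range.

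Reference [8] notes that, in its symmetric example, the EFE equals the mutual information between successive states. Theorem 1 rests on the corresponding general inequality, which holds for all preferences. It implies that a network whose predictions are close to its preferences from every state has little mean integration at any grain. A bound using only the current state's EFE is impossible, since the preferences can be chosen to make that EFE zero.

### B. Relation to previous work

The idea of treating macro descriptions as codes is due to Hoel [12]. His causal capacity concerns the effective information of a given TPM and is bounded by its channel capacity. The present result concerns integrated information, for which the macro units must be binary, occupy disjoint constituents, and be irreducible themselves. Theorem 3 shows that, when the wiring can be chosen, these constraints cost nothing at first order.

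References [3,9–11] demonstrate macro advantages in small systems. Here the advantage is unbounded and its growth is determined. Tegmark [20] and Aaronson [21] observed that error-correcting codes and parity networks score highly on earlier measures of integration. Zaeemzadeh and Tononi [22] bound the integrated information of distinctions and relations in terms of system size, and Mayeux [23] constructs substrates with arbitrarily large integrated information that satisfy exclusion. Our bounds concern a different resource, the EFE. By Eq. (17), no construction at the micro grain can give unbounded revised $\varphi_s$ at fixed noise.

### C. Limitations and open directions

The gates in Theorem 3 read almost the whole network and perform nearest-codeword decoding. They are legitimate IIT units but are not models of neurons. The capacity under bounded fan-in remains open.

Admissibility is obtained through polynomially weak couplings, and the assignment of noncarriers to blocks changes with the micro state. The macro variables and their TPM do not change. We do not know whether the capacity can be reached with fixed blocks whose $\varphi_s$ is bounded away from zero.

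The lower bounds in Eqs. (29) and (30) use IIT's rule for tied partitions. Equation (28) does not need it, because Theorem 3 can instead realize the single cycle of Ref. [8], which has $\varphi_s=1-1/m$ at reliability $2^{-1/m}$.

The upper bounds concern the mean in Eq. (7), not an isolated state or the full cause–effect structure. Nothing here shows that minimizing EFE drives a system toward integration.

## VIII. CONCLUSIONS

For binary networks, the largest expected free energy over states bounds mean system integrated information at every grain considered here, under all preferences. With fixed unit reliability, uniform preferences, and unrestricted wiring, the bound is asymptotically attained. The common value $G=n[1-h(\eta)]$ of the noisy permutation networks is, to first order, both the greatest number of intrinsic units that can be kept integrated on average and the greatest mean integrated information of IIT 4.0. Under the 2026 revision, the corresponding limit is $\log G-\log\log G+o(1)$.

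## APPENDIX A: PARTITION OF A GROUP INTO ALIGNED CYCLES

We prove the Lemma of Sec. V B, using the standard argument for matchings in random bipartite graphs [24]. In this appendix, write $k=k_a$, $N=N_a$, and $d=10(k+2)$. We may assume $Q\ge d$, since otherwise the bound is trivial.

### 1. Reduction to matchings

Given $(\sigma,c)$, consider for each $l=2,\ldots,k-1$ the bipartite graph of aligned edges from layer $l-1$ to layer $l$. Select its lexicographically first perfect matching, if one exists. If all these matchings exist, they form $N$ disjoint paths through layers $1,\ldots,k-1$. For $k=2$, the paths are the single units of layer 1.

The *closing graph* joins a unit $i$ of layer 0 to a path if two edges are aligned: the edge from $i$ to the start of the path, and the edge from the end of the path to $i$. A perfect matching in this graph gives the required cycles.

### 2. Choice of signs

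Choose all signs independently and uniformly. By Hoeffding's inequality, property (a) holds with probability tending to one.

For fixed $(\sigma,c)$, each intermediate graph has independent edges of probability $1/2$. The paths do not depend on the matrices entering layers 0 and 1. Given the paths, the closing graph therefore has independent edges of probability $1/4$.

Call a pair of vertex sets on opposite sides an *obstruction* if their sizes sum to $N+1$ and no edge joins them. By Hall's theorem, a graph without an obstruction has a perfect matching. If both sets have at least $d$ vertices, they span at least $dN/2$ pairs.

There are $4^{kN}$ choices of $(\sigma,c)$, fewer than $k$ graphs, and at most $4^N$ pairs of sets. The probability that such an obstruction occurs for any of these choices is at most

$$k\,4^{(k+1)N}(3/4)^{5(k+2)N}\le k\,4^{-N}. \tag{A1}$$

Fix signs that satisfy (a) and have no such obstruction. Any remaining obstruction has a side with fewer than $d$ vertices, and the vertices of that side have degree less than $d$. It therefore suffices to show that all degrees are at least $d$.

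### 3. Minimum degree

Fix $c$ as in (b), and let $\sigma$ be random. By the hypothesis on $c$, every unit has at least $Q$ aligned outgoing edges, whatever its own sign. In an intermediate graph, this bounds the degrees on the source side. A degree on the receiving side is a sum of $N\ge Q$ independent indicators, each with mean at least $\varepsilon$.

For the closing graph, note that the paths depend only on $c$ and on the signs $\sigma$ in layers $1,\ldots,k-2$.

First condition on $\sigma$ outside layer 0. The end of a given path has at least $Q$ aligned edges into layer 0. For each unit reached, the edge back to the start of the path is aligned with probability at least $\varepsilon$, independently of the others.

Next condition instead on $\sigma$ outside layer $k-1$. A given unit of layer 0 has aligned edges to the starts of at least $Q$ paths. For each of these paths, the returning edge is aligned with probability at least $\varepsilon$, again independently.

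Each of the fewer than $2kN$ degrees is thus below $d$ with probability at most $\Pr[\mathrm{Bin}(Q,\varepsilon)<d]$. A union bound proves (b). $\square$
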